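# Exact Fourier-Sparse Recovery over the Hypercube by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of finding the spectrum of a function $f:\mathbb F_2^n\to\mathbb R$ with at most $k$ nonzero Fourier coefficients. Anonymous (2026) showed that $O(nk)$ non-adaptive queries and $O(nk\log k)$ time suffice. Their proof follows the usual plan for iterative sparse recovery. It sets a sparsity target for each round, bounds the chance of missing it by Markov's inequality, and sums over the first round that misses.

We prove the same theorem without targets, good events or tail bounds. For every function, of any sparsity $m$, recovery starting from $B$ buckets fails with probability at most $(3m/B)^2$. This statement follows by induction from a count of colliding pairs, because a probability is at most its own square root. The proof is self-contained, and it lowers the sufficient number of buckets per coefficient from about $36$ to $5.2$.

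## 1 Introduction

Suppose that we can evaluate $f:\mathbb F_2^n\to\mathbb R$ at points of our choice, and that $f$ is a linear combination of at most $k$ parities. We want to list these parities together with their exact coefficients. This paper gives a shorter proof of the guarantee of Anonymous (2026) for this task (Theorem 1). The design of the algorithm is standard, and our contribution is its analysis. We first record where the ingredients come from.

**Sparse Recovery:** A sparse vector can be recovered by hashing its coordinates into buckets, reading those that land alone, subtracting them and repeating. Invertible Bloom lookup tables work this way (Goodrich & Mitzenmacher, 2011). Tables of geometrically decreasing size appear in multilevel hashing (Broder & Karlin, 1990) and in the stacked tables of Fleischhacker et al. (2023).

**Fourier Sparse Recovery:** Hassanieh et al. (2012) use this scheme for exactly sparse spectra over $\mathbb Z_N$. They halve the number of buckets in each round and let later rounds cancel wrong guesses. They also subtract known terms from the buckets instead of from the samples. We use all three ideas.

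**Fourier Sparse Recovery on the Boolean Cube:** Querying a random subspace and its translates by unit vectors goes back to the proof of the Goldreich–Levin theorem usually credited to Rackoff (Goldreich & Levin, 1989; Goldreich, 2001). Gopalan et al. (2011) hash the spectrum into cosets of a random subspace. Scheibler et al. (2015) combine linear hashing, shifts and peeling for random supports, and Amrollahi et al. (2019) do so for arbitrary supports. The recent algorithm of Cheraghchi & Lyu (2026) tolerates noise and covers more groups, with $O(nk\log k)$ queries and polynomial time on the cube.

The result we reprove is the following.

**Theorem 1** (Anonymous, 2026). *Let $f:\mathbb F_2^n\to\mathbb R$ have at most $k$ nonzero Fourier coefficients. A randomized algorithm, given $k$ and an oracle for $f$, outputs exactly these coefficients and their frequencies with probability at least $2/3$. It makes $O(nk)$ non-adaptive queries and runs in time $O(nk\log k)$.*

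**Comparison with Anonymous.** One round with $B$ buckets turns a residual of sparsity $m$ into one of expected sparsity $O(m^2/B)$. The difficulty is to chain the rounds. The bound is quadratic, so an expectation from one round cannot be substituted into the next. Anonymous (2026) therefore converts each expectation into a good event and conditions on it.

We induct on the failure probability itself. After a square root, our inductive bound is linear in the sparsity, so the expectation passes through it. It also holds for every residual, however dense, so no outcome of a round has to be excluded. Running the recursion down to a single bucket makes the base case trivial.

| | Anonymous (2026) | This paper |
|---|---|---|
| Hashing | uniform subspace and a complement of its annihilator; separate case $100k\ge2^n$ | uniform matrix; no separate case |
| One round | isolation lemma and progress lemma | count of colliding pairs |
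| All rounds | targets $k/4^r$, good events, conditional Markov inequality, sum over the first bad round | equation (2) |
| Failure bound with $ck$ buckets | $12/c$ | $9/c^2$ |

The first two rows are economies using known tools. The third row is the new step.

**Comparison with other analyses.** Hassanieh et al. (2012, Lemmas 3.6–3.7) apply Markov's inequality in each round and then a binomial tail bound to the number of bad rounds. Fleischhacker et al. (2023) condition on a sequence of good events, one per table. The closest relatives of our induction concern a different problem, the maximum load of linear hashing. There Jaber et al. (2025) and Bshouty (2026) analyze potentials whose conditional expectation is bounded by a square. We do not know of an earlier use of such an argument in sparse recovery.

**Organization.** Section 2 fixes notation and the model. Section 3 analyzes one round, and Section 4 iterates it and completes the proof of Theorem 1. The appendix, which that proof does not need, applies the induction to the unmodified algorithm of Anonymous (2026) and discusses constants.

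## 2 Background

Every $g:\mathbb F_2^n\to\mathbb R$ has a unique expansion
$$g=\sum_{\alpha\in\mathbb F_2^n}\hat g(\alpha)\chi_\alpha,\qquad \chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}.$$
Its *sparsity* $\operatorname{sp}(g)=|\operatorname{supp}\hat g|$ satisfies $\operatorname{sp}(g\pm h)\le\operatorname{sp}(g)+\operatorname{sp}(h)$. A *term* is a function $v\chi_\alpha$, possibly with $v=0$, and is stored as the pair $(\alpha,v)$. We write $e_1,\dots,e_n$ for the unit vectors.

Given $u:\mathbb F_2^d\to\mathbb R$, the fast Walsh–Hadamard transform computes the sums $\sum_y(-1)^{\langle b,y\rangle}u(y)$ for all $b\in\mathbb F_2^d$ in time $O(d2^d)$.

As in Anonymous (2026), the machine is a RAM with $\Theta(n)$-bit words and exact unit-cost arithmetic on function values. Logarithms are binary, and $\log k$ in a time bound means $\max\{1,\log k\}$. Since there are only $2^n$ frequencies, we take $1\le k\le2^n$.

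## 3 A Warm-up Algorithm

We start with a single round, which splits a function into buckets and guesses one term for each.

**Evaluating the buckets.** A matrix $A\in\mathbb F_2^{d\times n}$, of any rank, splits $g$ into the *buckets*
$$g_b=\sum_{\alpha:\,A\alpha=b}\hat g(\alpha)\chi_\alpha,\qquad b\in\mathbb F_2^d,$$
whose sum is $g$. Their values are given by
$$g_b(x)=2^{-d}\sum_{y\in\mathbb F_2^d}(-1)^{\langle b,y\rangle}\,g(x+A^{\mathsf T}y).\tag{1}$$
By linearity it suffices to check this for $g=\chi_\alpha$. The right side is then $\chi_\alpha(x)\,2^{-d}\sum_y(-1)^{\langle b+A\alpha,y\rangle}$, which equals $\chi_\alpha(x)$ if $A\alpha=b$ and $0$ otherwise.

> **Algorithm 1:** $\mathrm{Guess}(g,d)$
>
> 1. Draw a fresh, uniformly random $A\in\mathbb F_2^{d\times n}$.
> 2. Compute $g_b(x)$ for all $b\in\mathbb F_2^d$ and $x\in\{0,e_1,\dots,e_n\}$.
> 3. For each $b$, set $q_b=g_b(0)\chi_\beta$, where $\beta_i=1$ if and only if $g_b(e_i)\ne g_b(0)$.
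> 4. Return $q=\sum_b q_b$, as a list of $2^d$ terms.

**The error of one round.** Each pair of frequencies sharing a bucket costs at most three wrong coefficients.

**Lemma 1.** *For every $g$, the output $q$ of $\mathrm{Guess}(g,d)$ satisfies*
$$\mathbb E\,\operatorname{sp}(g-q)\le\frac{3\operatorname{sp}(g)^2}{2^{d+1}}.$$

*Proof.* We claim that a bucket of sparsity $s$ has $\operatorname{sp}(g_b-q_b)\le3\binom s2$.

- If $s=0$, then $q_b=g_b=0$.
- If $s=1$, write $g_b=v\chi_\alpha$ with $v\neq0$. Then $g_b(0)=v$ and $g_b(e_i)=(-1)^{\alpha_i}v$, so $q_b=g_b$.
- If $s\ge2$, then $\operatorname{sp}(g_b-q_b)\le s+1\le3\binom s2$, since $q_b$ is a single term.

Summing over $b$, we see that $\operatorname{sp}(g-q)$ is at most three times the number of pairs $\{\alpha,\alpha'\}$ of distinct elements of $\operatorname{supp}\hat g$ with $A\alpha=A\alpha'$. There are at most $\operatorname{sp}(g)^2/2$ pairs. Each collides with probability $2^{-d}$, because $A(\alpha+\alpha')$ is uniform in $\mathbb F_2^d$. $\square$

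With $\Theta(k^2)$ buckets, one round already recovers $f$ with constant probability. Recursion will bring the number of buckets down to $O(k)$.

## 4 The Main Algorithm

The main algorithm makes a guess, and then recovers the error of that guess using half as many buckets.

> **Algorithm 2:** Recursive Sparse Fourier Recovery
>
> **Input:** an oracle for $f$ and the sparsity bound $k$.
>
> Define $\mathrm{Recover}(g,d)$ as follows.
>
> 1. If $d=0$, return the empty sum $0$.
> 2. Otherwise set $q=\mathrm{Guess}(g,d)$ and return $q+\mathrm{Recover}(g-q,\,d-1)$.
>
> **Output:** run $\mathrm{Recover}(f,D)$ with $D=\lceil\log 6k\rceil$, collect like terms, and list the nonzero ones.

Until the last step, sums of terms are kept as plain lists. The argument $g$ is represented by the list of terms subtracted from $f$ so far.

### 4.1 Analysis of Algorithm 2

**Success Probability.** Let $p_d(g)$ be the probability that the sum returned by $\mathrm{Recover}(g,d)$ is not the function $g$.

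**Lemma 2.** *For every $d\ge0$ and every $g:\mathbb F_2^n\to\mathbb R$,*
$$p_d(g)\le\left(\frac{3\operatorname{sp}(g)}{2^d}\right)^2.$$

*Proof.* We use induction on $d$. For $d=0$ the call fails only if $g\ne0$, and then the bound exceeds $1$.

Let $d\ge1$. A probability is at most its square root, so the inductive hypothesis gives $p_{d-1}(h)\le3\operatorname{sp}(h)/2^{d-1}$ for every function $h$. The call fails exactly when its recursive call fails to return $g-q$, and that call uses fresh randomness. By Lemma 1,
$$p_d(g)=\mathbb E\,p_{d-1}(g-q)\le\frac{3}{2^{d-1}}\,\mathbb E\,\operatorname{sp}(g-q)\le\frac3{2^{d-1}}\cdot\frac{3\operatorname{sp}(g)^2}{2^{d+1}}=\left(\frac{3\operatorname{sp}(g)}{2^d}\right)^2.\tag{2}$$
This completes the induction. $\square$

Since $2^D\ge6k$, Algorithm 2 outputs the spectrum of $f$ with probability at least $3/4$.

**Query Complexity.** The total number of buckets, and hence of guessed terms, is $\sum_{d=1}^D2^d<24k$.

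At level $d$, the function $g$ is $f$ minus the terms guessed earlier. As $g\mapsto g_b$ is linear, step 2 of Algorithm 1 can be carried out in two parts.

- (a) For each $x\in\{0,e_1,\dots,e_n\}$, query $f$ at the $2^d$ points $x+A^{\mathsf T}y$. By (1), one fast transform gives $f_b(x)$ for all $b$.
- (b) For each earlier term $v\chi_\alpha$ and each such $x$, subtract $v\chi_\alpha(x)$ from the entry with $b=A\alpha$.

This takes fewer than $24k(n+1)$ queries in all. The query points depend only on the random matrices, so the algorithm is non-adaptive.

**Time Complexity.** Part (a) takes time $O(nd2^d)$. The same bound covers drawing $A$, forming each query point from at most $d$ rows of $A$, and making the guesses.

Part (b) takes time $O(n)$ per term. Indeed, $A\alpha$ is a sum of at most $n$ columns of $A$, each of $d\le n+3$ bits, and the values to subtract are $v$ and $(-1)^{\alpha_i}v$. All levels together therefore cost
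$$\sum_{d=1}^D O\big(nd2^d+nk\big)=O(nkD)=O(nk\log k).$$
Finally, sorting the list by frequency collects like terms in time $O(k\log k)$. The query and time bounds hold on every run. This proves Theorem 1. $\square$

## AI Use Statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility Statement

Sections 2–4 contain the whole proof of Theorem 1. No claim depends on experiments or computer calculation.

## Appendix

## A The Same Induction for the Original Algorithm

Anonymous (2026) states the theorem for a specific algorithm. It transforms the whole cube if $100k\ge2^n$. Otherwise, apart from collecting like terms as it goes, it differs from our Algorithm 2 in three ways.

1. The rows of $A$ are a basis of a uniformly random $d$-dimensional subspace. By (1), the Fourier coefficients of the restrictions that it computes are our values $g_b(x)$.
2. It sets $\beta_i=1$ when $g_b(e_i)g_b(0)<0$.
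3. It starts at level $D=\lceil\log ck\rceil$ with $c=100$. It stops after $R=\lfloor\log_4k\rfloor+1$ rounds, so it returns $0$ at level $\ell=D-R$.

Lemma 1 survives the first two changes. By symmetry, a fixed nonzero vector lies in $\ker A$ with probability $(2^{n-d}-1)/(2^n-1)\le2^{-d}$. The sign rule still produces a single term, and it is still exact on buckets of sparsity at most one.

The third change alters the base case. Put $a_\ell=2^\ell/3$, and $a_d=\sqrt{a_{d-1}}$ for $d>\ell$. The bound $p_d(g)\le a_d\cdot3\operatorname{sp}(g)/2^d$ holds at $d=\ell$, where it reads $p_\ell(g)\le\operatorname{sp}(g)$. If it holds at level $d-1$ for every function, the calculation (2) gives
$$p_d(g)\le\left(a_d\cdot\frac{3\operatorname{sp}(g)}{2^d}\right)^2,$$
and taking a square root gives it at level $d$.

Let $t=2^R$, so that $t\ge2$ and $t^2>k$. Then $a_D=a_\ell^{1/t}$ and $a_\ell<2ck/(3t)<2ct/3$. Hence
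$$p_D(f)\le\frac9{c^2}\left(\frac{2ct}3\right)^{2/t}.\tag{3}$$
For $c=100$, the right side equals $0.12$ at $t=2$ and decreases in $t$. So the original algorithm succeeds with probability greater than $2/3$. Given the bases of the subspaces, the cost accounting of Section 4.1 applies with $400k$ in place of $24k$.

## B Discussion

### B.1 Explicit Constants

Anonymous (2026, Section B.1) shows that any $c>36$ gives success probability $2/3$, and asks for a sharper analysis of this constant. By Lemma 2, our Algorithm 2 started at $D=\lceil\log ck\rceil$ fails with probability at most $9/c^2$. Thus $c=3\sqrt3<5.2$ suffices for every $k$. By (3), any fixed $c>3\sqrt3$ also suffices for the original algorithm once $k$ is large.

### B.2 Extensions

Algorithm 2 only adds, subtracts, divides by powers of two and tests equality. The proof therefore applies unchanged to functions with values in any field of characteristic other than $2$, such as $\mathbb C$, with field operations at unit cost. It does not cover approximately sparse functions, for which a count of nonzero coefficients no longer measures progress.
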